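# GENERALIZED BELIEF TRANSPORT IS CONCLUSIVE EXACTLY WHEN THE PRIOR CONSTRAINT IS HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner who keeps receiving evidence may settle on one hypothesis or may hesitate forever. Generalized Belief Transport (GBT) places Bayesian and cooperative learners in one family, but convergence of beliefs was known only at these two extremes. We determine the long-run behavior of every learner between them. With a hard constraint on the prior and any positive weight on the data marginal, beliefs converge almost surely to a single hypothesis. This holds whether the data distribution is known or estimated, and it needs no genericity assumption. We give an explicit necessary and sufficient condition for a hypothesis to be a possible limit, the exact exponential rate, and a central limit theorem. We also show that the law of the limit varies continuously from the Bayesian to the cooperative learner, though not always monotonically. With a soft constraint on the prior, beliefs stay bounded away from certainty. These results prove one conjecture of Wang, Wang and Shafto and refute another.

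## 1 INTRODUCTION

Learners who see the same data can reach different conclusions. A Bayesian learner keeps its hypotheses fixed and ends up with the one that fits best. A cooperative learner reshapes its hypotheses to fit the data, and may end up with any of them. Wang, Wang and Shafto (2023), cited below as WWS, showed that both are instances of one update rule based on Unbalanced Optimal Transport. Its parameters $\epsilon=(\epsilon_P,\epsilon_\eta,\epsilon_\theta)$ weight entropy, the data marginal and the prior.

The main sequential result of WWS (Theorem 11; we use the numbering of their preprint) concerns $\epsilon_\eta=\epsilon_\theta=\infty$ and a known data distribution. It states that beliefs converge in probability to a point mass whose location is distributed as the prior. In that case the belief is a martingale. This property is lost when $\epsilon_\eta$ is finite or the data distribution is estimated. For the learners in between, WWS give simulations and two conjectures.

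This paper makes four contributions. First, we find a potential that rules out cyclic competition among hypotheses (Sec. 3). Second, we prove almost sure convergence for $\epsilon_\theta=\infty$ and all $\epsilon_\eta>0$, and identify the possible limits, the rate and the fluctuations (Theorem 2). Third, we describe how the law of the limit depends on $\epsilon_\eta$ (Theorem 4). Finally, we show that $\epsilon_\theta=\infty$ is necessary, and bound the remaining doubt from both sides when $\epsilon_\theta$ is finite (Theorem 6). All proofs are in the Appendices.

**Notations.** Products, quotients and powers of vectors are taken entrywise. The point mass at $j$ is $\delta_j$. For a distribution $p$ and a function $f$ on the data set, $\mathbb E_pf=\sum_ip(i)f(i)$. A *word* is a finite sequence of data.

## 2 LEARNING BY REPEATED TRANSPORT

Let $\mathcal D=\{1,\dots,n\}$ be the data and $\mathcal H=\{1,\dots,m\}$, $m\ge2$, the hypotheses. Let $C$ be a finite $n\times m$ cost matrix. As in WWS, no two columns of $C$ differ by a constant. Data $d_1,d_2,\dots$ are i.i.d. with law $\eta$, and $\mathcal F_k=\sigma(d_1,\dots,d_k)$. Throughout, $\eta$ and the prior $\theta_0$ have positive entries, and $0<\epsilon_P<\infty$.

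### 2.1 THE TRANSPORT PLAN

For positive distributions $q$ on $\mathcal D$ and $\theta$ on $\mathcal H$, the plan is

$$P^\epsilon(C,q,\theta)=\arg\min_{P\ge0}\ \langle C,P\rangle+\epsilon_P\sum_{ij}P_{ij}(\log P_{ij}-1)+\epsilon_\eta\mathrm{KL}(P\mathbf 1|q)+\epsilon_\theta\mathrm{KL}(P^T\mathbf 1|\theta).$$

Here $\mathrm{KL}(a|b)=\sum_i(a_i\log(a_i/b_i)-a_i+b_i)$, and an infinite weight means a hard constraint. Put

$$K_{ij}=e^{-C_{ij}/\epsilon_P},\quad \Gamma=\frac{\max K_{ij}}{\min K_{ij}},\quad \alpha=\frac{\epsilon_\eta}{\epsilon_\eta+\epsilon_P},\quad\beta=1-\alpha,\quad\mu=\frac{\epsilon_\theta}{\epsilon_P},\quad\gamma=\frac{\mu}{1+\mu},$$

with $\alpha=1$ if $\epsilon_\eta=\infty$ and $\gamma=1$ if $\epsilon_\theta=\infty$. The first-order conditions of this strictly convex problem (Chizat et al., 2018) say that the plan is the unique matrix of the form

$$P_{ij}=u_iK_{ij}v_j,\qquad u=(q/Kv)^\alpha,\qquad v=(\theta/K^Tu)^\gamma,\qquad u,v>0.\tag{1}$$

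**Sequential GBT.** Start from $\Theta_0=\theta_0$. The learner forms $M_{k+1}=P^\epsilon(C,\eta_k,\Theta_k)$ and takes $\Theta_{k+1}$ to be row $d_{k+1}$ of $M_{k+1}$, normalized. In model (**PS**), $\eta_k=\eta$. In model (**RS**), $\eta_k(i)\propto n_0(i)+\#\{t\le k:d_t=i\}$ for fixed $n_0(i)>0$.

## 3 STABLE HYPOTHESES

### 3.1 INVASION RATES

Let $L_j$ be column $j$ of $K$, normalized to a distribution. For $l\ne j$ define

$$R_{jl}(i)=\frac{K_{il}}{K_{ij}},\qquad \pi_j=\frac{\eta^\alpha L_j^\beta}{\sum_i\eta(i)^\alpha L_j(i)^\beta},\qquad \Lambda_{jl}=\mathbb E_\eta\log R_{jl}-\log\mathbb E_{\pi_j}R_{jl}.\tag{2}$$

By assumption $R_{jl}$ is not constant. When $\epsilon_\theta=\infty$ and the learner is nearly certain of $j$, the log-odds of $l$ against $j$ grow at mean rate close to $\Lambda_{jl}$. We say that $l$ **invades** $j$ if $\Lambda_{jl}\ge0$. We call $j$ **stable** if it has no invader.

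**Proposition 1.** *Let $\epsilon_\eta>0$. Put $G_j=0$ if $\alpha=1$, and otherwise*

$$G_j=-\frac1\beta\log\sum_i\eta(i)^\alpha L_j(i)^\beta-\mathrm{KL}(\eta|L_j).$$

*Then $\Lambda_{jl}<G_l-G_j$ for all $l\neq j$. Hence invasion has no cycles, and every maximizer of $G$ is stable.*

The potential $G_j$ is the Rényi divergence of order $\alpha$ between $\eta$ and $L_j$, minus their Kullback–Leibler divergence.

### 3.2 THE TWO CLASSICAL LEARNERS

**Bayesian inference.** At $\epsilon_\eta=0$ we have $\Lambda_{jl}=\mathrm{KL}(\eta|L_j)-\mathrm{KL}(\eta|L_l)$. A hypothesis is stable exactly when it is the unique best fit. If the best fit is tied, the log-odds of two tied hypotheses form a centered random walk and the learner never settles (Berk, 1966).

**Cooperative inference.** At $\epsilon_\eta=\infty$ we have $\pi_j=\eta$, and every hypothesis is stable.

## 4 SEQUENTIAL GBT: THE LONG RUN

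### 4.1 BASICS

Define the **doubt** and the **conclusiveness** at round $k$ by

$$D_k=1-\max_j\Theta_k(j),\qquad \chi_k(s)=\sum_j\mathbb P(\Theta_k(j)>1-s),\quad 0<s<1.$$

For generic instances, Conjecture 14 of WWS asserts that $\chi_k(s)\to1$ when $\epsilon_\theta=\infty$. Their Conjecture 16 asserts that, when $0<\epsilon_\theta<\infty$, the sequence $\chi_k(s)$ has a limit in $(0,1)$ for every $s$. Note that $\chi_k(s)\to1$ would still allow the learner to change its mind infinitely often.

### 4.2 RESULTS

**$\epsilon_\theta=\infty$: one conclusion, almost surely.** Put

$$f_{jl}=\log R_{jl}-\mathbb E_\eta\log R_{jl},\qquad \psi_{jl}=\begin{cases}0&\text{in (PS)},\\[2pt] \alpha\,\dfrac{\pi_j}{\eta}\Big(\dfrac{R_{jl}}{\mathbb E_{\pi_j}R_{jl}}-1\Big)&\text{in (RS)},\end{cases}$$

and $\sigma_{jl}^2=\mathbb E_\eta(f_{jl}-\psi_{jl})^2+\mathbb E_\eta\psi_{jl}^2$. This is positive because $f_{jl}\not\equiv0$.

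**Theorem 2.** *Let $\epsilon_\theta=\infty$ and $\epsilon_\eta\in(0,\infty]$. The following hold in both (PS) and (RS).*

*(a) There are $c_1,c_2>0$, independent of the prior, such that for all $t\geq 0$*

$$\mathbb P\Big(\sum_{k\ge0}D_k>t\Big)\le c_1e^{-c_2t}.$$

*Almost surely the path $(\Theta_k)$ has finite length and converges to $\delta_J$ for a random $J\in\mathcal H$.*

*(b) $\mathbb P(J=j)>0$ if and only if $j$ is stable.*

*(c) Let $j$ be stable and $l\ne j$. Almost surely on $\{J=j\}$, column $j$ of $M_k$ tends to $\pi_j$ and $k^{-1}\log\Theta_k(l)\to\Lambda_{jl}$. Conditionally on $\{J=j\}$,*

$$\frac{\log\Theta_k(l)-k\Lambda_{jl}}{\sqrt k}\ \Longrightarrow\ \mathcal N(0,\sigma_{jl}^2).$$

The theorem covers the critical cases $\Lambda_{jl}=0$. It also covers instances with a tied best fit, so any positive $\epsilon_\eta$ removes the Bayesian learner's oscillation. Estimating $\eta$ changes neither the set of possible limits nor the rates, but it does enter the variance.

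**Corollary 3.** *Let $\epsilon_\theta=\infty$ and $\epsilon_\eta\in[0,\infty]$. In both models, $\chi_k(s)\to1$ for every $s\in(0,1)$. Thus Conjecture 14 of WWS holds, without genericity.*

We turn to the law of the conclusion, $a(j)=\mathbb P(J=j)$. WWS observed its continuity in simulations (their Fig. 3).

**Theorem 4.** *Let $\epsilon_\theta=\infty$, and fix everything except $\epsilon_\eta$.*

*(a) In both models, $a$ is continuous in $\epsilon_\eta\in(0,\infty]$.*

*(b) In both models, if $j_0$ is the unique minimizer of $\mathrm{KL}(\eta|L_j)$, then $a=\delta_{j_0}$ for all sufficiently small $\epsilon_\eta>0$.*

*(c) In (PS), $\|a-\theta_0\|_1=O(1/\epsilon_\eta)$ as $\epsilon_\eta\to\infty$, and $a=\theta_0$ at $\epsilon_\eta=\infty$. In (RS) at $\epsilon_\eta=\infty$, the average of $a$ over $\eta\sim\mathrm{Dirichlet}(n_0)$ is $\theta_0$.*

Theorem 11 of WWS is the (PS) endpoint of part (c). The passage between the two endpoints need not be monotone.

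**Example 5.** Let $n=3$, $m=2$ and $\eta$ be uniform. Take $L_1\propto(1,16,256)$ and $R_{12}=(15/8,\,1/2,\,16/15)$. Then $\mathbb E_\eta\log R_{12}=0$ and $\pi_1\propto(1,t,t^2)$ with $t=16^\beta$. So hypothesis 1 is stable exactly when

$$\tfrac78-\tfrac12t+\tfrac1{15}t^2>0.$$

This holds at $t=16$ and fails at $t=4$. In (PS), therefore, $a(1)=1$ for small $\epsilon_\eta$, $a(1)=0$ at $\epsilon_\eta=\epsilon_P$, and $a(1)=\theta_0(1)$ at $\epsilon_\eta=\infty$. The intermediate learner almost surely rejects the hypothesis that the Bayesian learner almost surely accepts.

**$\epsilon_\theta<\infty$: lasting doubt.** A soft constraint discounts old evidence, and this prevents certainty.

**Theorem 6.** *Let $\epsilon_\theta<\infty$. The following hold in both models.*

*(a) For every $\epsilon_\eta\in[0,\infty]$, every data sequence and every $k\ge1$,*

$$D_k\ge\min_j\Theta_k(j)\ge\frac1m\,\Gamma^{-1-2\mu}\big(\min_j\theta_0(j)\big)^{\gamma^k}.$$

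*Hence, if $s<\Gamma^{-1-2\mu}/m$, then $\chi_k(s)=0$ for all large $k$. Conjecture 16 of WWS therefore fails for every instance.*

*(b) Fix everything except $\epsilon_\theta$, with $\epsilon_\eta>0$. There is $c_3>0$ such that $\limsup_k\mathbb ED_k\le e^{-c_3\mu}$ for all sufficiently large $\mu$.*

For $\epsilon_\eta>0$, the long-run expected doubt thus lies between two decaying exponentials in $\epsilon_\theta$.

## 5 RELATED WORK

The closest work is WWS. Besides their Theorem 11, they obtain $\chi_k(s)\to1$ in (RS) at $\epsilon_\eta=\epsilon_\theta=\infty$ (Proposition 13), and they treat $\epsilon_\theta=0$ (Proposition 15). Wang, Wang and Shafto (2020) prove consistency and rates for cooperative inference with a teacher who adapts the data to the learner. The Bayesian case goes back to Berk (1966). For discounted Bayesian updating with fixed likelihoods, exponentially small steady-state errors appear in Bordignon et al. (2021).

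Several of our tools come from the study of misspecified learning. Testing a point mass by the sign of a mean log-likelihood ratio, and combining this test with accessibility, follows Smith and Sørensen (2000) and Bohren and Hauser (2021). The use of small powers of the odds as supermartingales follows Frick et al. (2023). Invasion rates and acyclic invasion graphs come from ecology (Benaïm and Schreiber, 2019; Hofbauer and Schreiber, 2022). We also use Hellinger affinities as in Kakutani (1948), the mixing argument of Rényi (1958), and a change of variables modeled on Rubin's construction for urns (Davis, 1990). What we add for GBT is the potential of Proposition 1, the treatment of zero invasion rates, and accessibility when the data marginal is itself being learned.

## 6 CONCLUSIONS

For finite positive $\epsilon_P$, a GBT learner is conclusive if and only if $\epsilon_\theta=\infty$. When also $\epsilon_\eta>0$, the explicit matrix $\Lambda$ determines which conclusions are possible and how fast they are reached. We have not found a closed form for $a$ when several hypotheses are stable and $\epsilon_\eta$ is finite. We also leave open whether $\Theta_k$ converges in law for every finite $\epsilon_\theta$.

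## A ADDITIONAL MATERIALS

In Lemmas 7–9, $\eta_k$ may be any positive distribution determined by $d_1,\dots,d_k$. Statements about a process started at time $0$ therefore apply, conditionally, from any finite stopping time.

With $j$ fixed, write $x_l=\theta(l)/\theta(j)$, and write $x_l(k)$ for these odds under $\Theta_k$. Put

$$g_{jl}(q)=\log\frac{\sum_iq(i)^\alpha K_{ij}^\beta R_{jl}(i)}{\sum_iq(i)^\alpha K_{ij}^\beta},$$

so that $\Lambda_{jl}=\mathbb E_\eta\log R_{jl}-g_{jl}(\eta)$.

For a plan (1), let $z=K^Tu$ and let $Q_l(i)=u_iK_{il}/z_l$ be its normalized columns. Let $r$ and $\bar\theta$ be its row and column marginals, normalized to mass one. By (1),

$$r\propto q^\alpha(Kv)^\beta,\qquad \bar\theta\propto\theta^\gamma z^{1-\gamma}.\tag{3}$$

The ratios $R_{jl}(i)$, $z_l/z_j$ and $(Kv)_i/(Kv)_{i'}$ all lie in $[\Gamma^{-1},\Gamma]$.

**Lemma 7 (one round).** *The belief $\theta'$ after datum $i$ satisfies*

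$$\theta'(l)=\bar\theta(l)\frac{Q_l(i)}{r(i)},\qquad x_l'=x_l^\gamma\,R_{jl}(i)\,(z_j/z_l)^\gamma,\tag{4}$$

*and*

$$\big|\log(z_l/z_j)-g_{jl}(q)\big|\le\Gamma^2\sum_{h\ne j}x_h^\gamma.\tag{5}$$

*If $\gamma=1$, then $\theta'(l)/\theta(l)\in[\Gamma^{-2},\Gamma^2]$ and $\|\theta'-\theta\|_1\le2\Gamma^2(1-\max\theta)$.*

*Proof.* Both identities in (4) follow from $\theta'(l)\propto P_{il}\propto K_{il}v_l$ and (1).

Since $v_h/v_j\le\Gamma x_h^\gamma$, we have $(Kv)_i=K_{ij}v_j(1+e_i)$ with $0\le e_i\le\Gamma^2\sum_{h\ne j}x_h^\gamma$. Hence

$$u_i\propto(q(i)/K_{ij})^\alpha(1+e_i)^{-\alpha}.\tag{6}$$

Dropping the last factor turns $\log(z_l/z_j)$ into $g_{jl}(q)$ and changes it by at most $\max_ie_i$. This is (5).

For $\gamma=1$, the numbers $\theta'(l)/\theta(l)$ have $\theta$-average one, and by (4) any two differ by a factor of at most $\Gamma^2$. So they lie in $[\Gamma^{-2},\Gamma^2]$. Finally, $\|\theta'-\theta\|_1\le2\sum_{l\ne j}|\theta'(l)-\theta(l)|$, and we take $j$ to maximize $\theta$. ∎

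**Lemma 8 (steering).** *For $b>0$ there is $\omega\in(0,1)$, depending only on $K$ and $b$, with the following property. Let $\rho,s\in(0,1)$, and let the integer $B$ satisfy $2m\omega^B\le s\rho$. Suppose that $\Theta_0(j)\ge\rho$ and that, along every word, all entries of $\eta_0,\dots,\eta_{B-1}$ are at least $b$. If $\gamma=1$, some word of length $B$ gives $\Theta_B(j)>1-s$. The same holds if $\gamma$ is close enough to $1$, in terms of $K,b,\rho,s,B$ only.*

*Proof.* By (1), $u_i/u_{i'}\le\Gamma/b$. For $l\ne j$, the affinity $\sum_i\sqrt{Q_j(i)Q_l(i)}$ is a continuous, scale-invariant function of $u$. It is less than one because $Q_j\ne Q_l$. By compactness it is at most some $\omega<1$.

Let $\tilde{\mathbb E}$ denote expectation when each datum is drawn from the current $r$. By (4), one round gives

$$\tilde{\mathbb E}\,\theta'(j)=\bar\theta(j),\qquad\tilde{\mathbb E}\sqrt{\theta'(j)\theta'(l)}\le\omega\sqrt{\bar\theta(j)\bar\theta(l)}.$$

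For $\gamma=1$ we have $\bar\theta=\theta$. If no word worked, then

$$s\rho\le\tilde{\mathbb E}\big[\Theta_B(j)(1-\Theta_B(j))\big]\le\sum_{l\ne j}\tilde{\mathbb E}\sqrt{\Theta_B(j)\Theta_B(l)}\le m\omega^B\le s\rho/2,$$

a contradiction. By (3), $\bar\theta-\theta\to0$ uniformly as $\gamma\to1$. Over $B$ rounds this adds only $o(1)$ errors to the display, so the contradiction persists. ∎

Let $V_j(\delta)=\{\theta:x_l\le\delta\text{ for all }l\ne j\}$. For an exponent $\kappa$, put

$$S_t=\sum_{l\ne j}x_l(t)^\kappa,\qquad W_t=\sum_{l\ne j:\ \Lambda_{jl}<0}x_l(t)^\kappa.$$

If $\kappa,\delta\le1$ and $\Theta_t\in V_j(\delta)$, then $D_t\le S_t$.

**Lemma 9 (sojourn near a vertex).** *Let $\alpha>0$. There are $\kappa\in(0,\frac12]$, $c,\delta\in(0,1)$, and an open convex neighborhood $U$ of $\eta$ with entries bounded away from zero, such that the following holds for all $j$ and all $\gamma$ equal or close to $1$.*

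*Suppose $\Theta_0\in V_j(\delta)$ and $\eta_t\in U$ for all $t$. Let $\tau$ be the exit time from $V_j(\delta)$. Put $\zeta=m(1-c)^\mu$, with $\zeta=0$ if $\gamma=1$. Then*

$$\mathbb E[W_{t+1}|\mathcal F_t]\le(1-c)W_t+\zeta\quad\text{on }\{t<\tau\},\tag{7}$$

*and for every integer $T$,*

$$\mathbb EW_{T\wedge\tau}\le W_0+T\zeta,\qquad\mathbb E\sum_{t<T\wedge\tau}S_t\le\frac{m\Gamma+T\zeta}c.\tag{8}$$

*These bounds persist, with the same constants and the same index set in $W$, if $\alpha$ is slightly changed or the data are drawn from any law in $U$.*

*Proof.* Put $\xi=R_{jl}e^{-g_{jl}(\eta)}$, so that $\mathbb E_\eta\log\xi=\Lambda_{jl}$. If $\Lambda_{jl}<0$, differentiation at $\kappa=0$ gives $\mathbb E_\eta\xi^\kappa<1$ for small $\kappa>0$. If $\Lambda_{jl}\ge0$, strict Jensen gives $\mathbb E_\eta\xi^\kappa>e^{\kappa\Lambda_{jl}}\ge1$ for all $\kappa>0$.

Choose $\kappa$ and $c$ so that, for all pairs, these moments are below $(1-c)^2$ and above $1+c$ respectively. By (5), the multiplier $R_{jl}(z_j/z_l)^\gamma$ in (4) is uniformly close to $\xi$ when $\delta$, $U$, $1-\gamma$ and the change in $\alpha$ are small. So it obeys the same moment bounds under every data law in $U$.

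Let $t<\tau$ and $w=x_l(t)^\kappa\le1$. For a non-invader,

$$\mathbb E[x_l(t+1)^\kappa|\mathcal F_t]\le(1-c)^2w^\gamma\le(1-c)w+(1-c)^\mu.$$

For the last inequality, either $w^{1-\gamma}\ge1-c$ and the first term suffices, or $w^\gamma<(1-c)^\mu$. Summing over $l$ gives (7), and hence

$$\mathbb EW_{T\wedge\tau}+c\,\mathbb E\sum_{t<T\wedge\tau}W_t\le W_0+T\zeta.$$

For an invader, $\mathbb E[x_l(t+1)^\kappa|\mathcal F_t]\ge(1+c)w^\gamma\ge(1+c)w$. By (4), all odds are at most $\Gamma^2$ up to and including time $\tau$. Thus

$$c\,\mathbb E\sum_{t<T\wedge\tau}x_l(t)^\kappa\le\mathbb E\,x_l(T\wedge\tau)^\kappa\le\Gamma.$$

Adding these estimates proves (8). ∎

**Good sojourns.** Fix $\delta'>0$ with $m(\delta'/\delta)^\kappa\le1/20$. Put $A=10(m\Gamma+1)/c$ and $\rho=\delta/(m\Gamma^2)$. Consider a horizon $T$ with $T\zeta\le\delta^\kappa/20$; if $\gamma=1$ we allow $T=\infty$. Call a sojourn *good* if:

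- (G1) $\sum_{t<T\wedge\tau}S_t\le A$;
- (G2) if $\tau$ is finite and at most $T$, then some invader $l$ of $j$ has $\Theta_\tau(l)\ge\rho$.

A sojourn started in $V_j(\delta')$ is good with probability at least $4/5$. Indeed, by (8) and Markov's inequality, (G1) fails with probability at most $1/10$. Likewise, an exit by time $T$ at which a non-invader has odds above $\delta$ has probability at most $1/10$. At any other exit an invader has odds above $\delta$, while $\Theta_\tau(j)\ge1/(m\Gamma^2)$. This gives (G2).

**Truncation.** To *truncate at time $k$* is to replace $\eta_t$ by $\eta$ whenever $t\ge k$ and $\eta_t\notin U$. The truncated and original processes agree outside the event

$$E_k=\{\eta_t\notin U\text{ for some }t\ge k\}.$$

This event is empty in (PS). In (RS), $\mathbb P(E_k)$ decays exponentially in $k$ by Hoeffding's inequality.

Suppose $\gamma=1$ and $j$ is stable, so that $W=S$. By (8), a sojourn has $\mathbb P(\tau<\infty)\le\delta^{-\kappa}S_0$, and $S_t\to0$ almost surely on $\{\tau=\infty\}$. Applying this to the truncated process gives, for the original one,

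$$\mathbb P(\Theta_t\to\delta_j\,|\,\mathcal F_k)\ge(1-\delta^{-\kappa}S_k)_+-\mathbb P(E_k|\mathcal F_k).\tag{9}$$

The bound is trivial if $\Theta_k\notin V_j(\delta)$. It persists under the perturbations allowed in Lemma 9.

In (RS), a word that steers the belief also moves $\eta_k$. The next lemma controls both at once.

**Lemma 10 (joint steering).** *Consider (RS) with $\gamma=1$ and $0<\alpha<1$. For every $j$ there are words, of lengths tending to infinity, after which the estimated marginal tends to $\eta$ and the belief tends to $\delta_j$.*

*Proof.* For a word $w$, let $N(w)$ be its count vector plus $n_0$, and let $\Theta_w$ be the resulting belief. Call $y\in[0,\infty)^n$ *reachable* if there are words $w_k$ with

$$N(w_k)/k\to y,\qquad\log\Theta_{w_k}(j)=o(k).$$

Empty words show that $0$ is reachable.

**Claim.** Let $y$ be reachable, let $\mathcal I\ne\emptyset$ contain its support, and let $s>0$. Define $y_i'=(y_i^\beta+sK_{ij}^\beta)^{1/\beta}$ for $i\in\mathcal I$, and $y_i'=0$ otherwise. Then $y'$ is reachable.

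Append $T=\lfloor k(\|y'\|_1-\|y\|_1)\rfloor$ random letters to $w_k$, each drawn from the current $Q_j$ conditioned on $\mathcal I$. Count time $t$ from the end of $w_k$, and let $N_t$ be the count vector. Write $Q_t$ and $r_t$ for the current $Q_j$ and $r$. By Lemma 7, $\phi_t=Q_t/r_t$ has entries in $[\Gamma^{-2},\Gamma^2]$. Since $\phi_t(i)\propto K_{ij}/(Kv)_i$, equation (1) gives

$$Q_t(i)\propto N_t(i)^\alpha K_{ij}^\beta\phi_t(i)^\alpha.\tag{10}$$

A letter $i\in\mathcal I$ is therefore drawn with probability $\lambda_tN_t(i)^\alpha K_{ij}^\beta\phi_t(i)^\alpha$, where $\lambda_t\asymp(\sum_{i\in\mathcal I}N_t(i))^{-\alpha}$. In particular,

$$c'k^{-\alpha}\le\lambda_t\le c''(1+t)^{-\alpha}\tag{11}$$

for constants $c',c''>0$.

*Step 1: the belief.* Letters outside $\mathcal I$ have counts $o(k)$, so (10) gives $\sum_{t<T}Q_t(\mathcal I^c)=o(k)$, uniformly over outcomes. Letter $i$ multiplies the belief in $j$ by $\phi_t(i)$. Hence

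$$0\ge\mathbb E\log\Theta_T(j)=\mathbb E\sum_{t<T}\mathrm{KL}(Q_t|r_t)+o(k).$$

Both $-\log\Theta_T(j)$ and $\sum_{t<T}\mathrm{KL}(Q_t|r_t)$ are nonnegative, so both are $o(k)$ in probability.

*Step 2: the counts.* For $i\in\mathcal I$, comparison with an integral gives

$$X_t(i):=\sum_{h<t}\mathbf 1\{d_{h+1}=i\}N_h(i)^{-\alpha}=\frac{N_t(i)^\beta-N_0(i)^\beta}\beta+O(1).$$

The compensator of $X_t(i)$ is $K_{ij}^\beta\sum_{h<t}\lambda_h\phi_h(i)^\alpha$. Their difference is a martingale with variance at most

$$\sum_{h=0}^T(n_0(i)+h)^{-2\alpha}=o(k^{2\beta}).$$

Fix a small $\varepsilon>0$. By (11), the compensator at time $\lceil\varepsilon k\rceil$ is at least a constant times $\varepsilon k^\beta$. So, with probability tending to one, $N_t(i)/k$ is bounded below by a positive constant for all $t\ge\varepsilon k$ and $i\in\mathcal I$. By (10), so is $r_t(i)$. Pinsker's inequality, Cauchy–Schwarz and Step 1 now give

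$$\sum_{\varepsilon k\le t<T}|\phi_t(i)-1|=o(k)\quad\text{in probability}.$$

By (11), these times contribute $o(k^\beta)$ to $\sum_t\lambda_t|\phi_t(i)^\alpha-1|$, and the earlier times contribute $O((\varepsilon k)^\beta)$. As $\varepsilon$ is arbitrary, we obtain, in probability,

$$(N_T(i)/k)^\beta=y_i^\beta+s_kK_{ij}^\beta+o(1)\quad(i\in\mathcal I),\qquad s_k=\beta k^{-\beta}\sum_{t<T}\lambda_t.$$

The variable $s_k$ is bounded and does not depend on $i$. Since $\sum_{i\in\mathcal I}N_T(i)/k\to\|y'\|_1$, strict monotonicity in $s_k$ forces $s_k\to s$ in probability. Choosing a suitable outcome for each $k$ proves the Claim.

Now consider the curve $y_i(s)=(\eta(i)^\beta-sK_{ij}^\beta)_+^{1/\beta}$. As $s$ decreases to zero, it runs from $0$ to $\eta$ in at most $n$ pieces, each a move allowed by the Claim. So $\eta$ is reachable.

Finally, after the corresponding words $w_k$, apply Lemma 8 with $b=\frac12\min\eta$, initial weight $e^{-o(k)}$ on $j$, and accuracy $1/k$. This requires only $B=o(k)$ further letters. Along any such continuation the marginals remain $\eta+o(1)$, so the lemma applies and gives the required words. ∎

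## B PROOFS

**Proof of Proposition 1.** For $\alpha=1$ we have $\pi_j=\eta$, and strict Jensen gives $\Lambda_{jl}<0$.

Let $0<\alpha<1$. Multiplying $R_{jl}$ by a constant does not change $\Lambda_{jl}$, so we may use $R=L_l/L_j$. Strict concavity of $t\mapsto t^\beta$ gives

$$\log\mathbb E_{\pi_j}R>\frac1\beta\log\mathbb E_{\pi_j}R^\beta=\frac1\beta\log\frac{\sum_i\eta(i)^\alpha L_l(i)^\beta}{\sum_i\eta(i)^\alpha L_j(i)^\beta}.$$

Subtract this from $\mathbb E_\eta\log R=\mathrm{KL}(\eta|L_j)-\mathrm{KL}(\eta|L_l)$. ∎

**Proof of Theorem 2(a).** First suppose $\eta_t\in U$ for all $t$. Apply Lemma 8 with $s=\delta'/2$. It gives a fixed $B$ such that, whenever the belief in $j$ is at least $\rho$, the belief $B$ rounds later lies in $V_j(\delta')$ with conditional probability at least $p_0=(\min\eta)^B$.

A *stage at $j$* consists of these $B$ rounds followed by a sojourn with $T=\infty$. It *succeeds* if $V_j(\delta')$ is reached and the sojourn is good. This has conditional probability at least $p_0/2$. A successful stage accumulates doubt at most $B+A$. It either lasts forever or ends with an invader of weight at least $\rho$, at which we begin the next stage.

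From any finite stopping time, begin at a hypothesis of largest weight. That weight is at least $1/m\ge\rho$. By Proposition 1, $G$ increases strictly from stage to stage, so there are at most $m$ stages. With conditional probability at least $p=(p_0/2)^m$ all of them succeed, and the last one then lasts forever. In that case the total future doubt is at most $A'=m(A+B)$.

Apply this at the first time $k$ with $\sum_{t<k}D_t>h(A'+1)$. Since $D_t\le1$, induction on the integer $h$ gives

$$\mathbb P\Big(\sum_kD_k>h(A'+1)\Big)\le(1-p)^h.$$

This is the tail bound for (PS).

For (RS), truncate at time $k$. The first $k$ rounds contribute at most $k$ to the total doubt. So $\mathbb P(\sum_tD_t>2k)$ is at most $\mathbb P(E_k)$ plus the probability that the truncated process accumulates more than $k$ from time $k$ on. Both terms decay exponentially, uniformly in $\theta_0$.

By Lemma 7, the path has length at most $2\Gamma^2\sum_kD_k<\infty$. It therefore converges, and the limit is a point mass because $D_k\to0$. ∎

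**Proof of Theorem 2(b) and (c).** Fix $l\ne j$ and drop the subscripts $jl$. Define

$$Y_k=\sum_{t<k}\big[\log R(d_{t+1})-g(\eta_t)\big].$$

On $\{J=j\}$, part (a) gives $\sum_t\sum_{h\ne j}x_h(t)<\infty$. By (4) and (5), almost surely on this event,

$$\sup_k|\log\Theta_k(l)-Y_k|<\infty.\tag{12}$$

*Step 1: limit theorems for $Y_k$.* The strong law gives $Y_k/k\to\Lambda$ almost surely.

In (RS), $g$ is bounded and is smooth near $\eta$, with gradient $\psi$ at $\eta$ and $\mathbb E_\eta\psi=0$. Since $\mathbb E\|\eta_t-\eta\|^2=O(1/t)$, Taylor's formula gives

$$g(\eta_t)=g(\eta)+\frac1t\sum_{h\le t}\psi(d_h)+O_{L^1}(1/t).$$

So, in both models,

$$Y_k-k\Lambda=\sum_{t=1}^k\Big[f(d_t)-\psi(d_t)\sum_{h=t}^{k-1}\frac1h\Big]+O_{L^1}(\log k).\tag{13}$$

The summands are independent, centered and $O(\log k)$. Their average variance tends to

$$\int_0^1\mathbb E_\eta(f+\psi\log x)^2\,dx=\mathbb E_\eta(f^2-2f\psi+2\psi^2)=\sigma^2.$$

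Lindeberg's theorem gives $(Y_k-k\Lambda)/\sqrt k\Rightarrow\mathcal N(0,\sigma^2)$.

Any fixed number $k_0$ of initial terms in (13) is negligible. The same limit therefore holds conditionally on any event in $\mathcal F_{k_0}$ of positive probability. Every event determined by the data can be approximated in probability by such events. Hence the limit holds conditionally on $\{J=j\}$ whenever this event has positive probability.

*Step 2: necessity in (b).* On the almost sure event $\eta_t\to\eta$, changing finitely many data changes $\eta_t$ by $O(1/t)$ and $Y_k$ by $O(\log k)$. By Kolmogorov's zero–one law, $\limsup_k(Y_k-k\Lambda)/\sqrt k$ is almost surely constant. By Step 1 the constant is $+\infty$.

If $\Lambda\ge0$, it follows that $\limsup_kY_k=+\infty$ almost surely. As $\log\Theta_k(l)\le0$, equation (12) forces $\mathbb P(J=j)=0$.

*Step 3: sufficiency in (b).* Let $j$ be stable. Every word has positive probability. In (PS), Lemma 8 supplies a word after which $S_k<\delta^\kappa$, and (9) gives $\mathbb P(J=j)>0$.

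In (RS) we use the following observation.

(∗) Let $q,q'\in U$. Suppose there are words, of lengths tending to infinity, after which the marginal tends to $q$ and the belief tends to $\delta_j$. Then, under data law $q'$, the belief converges to $\delta_j$ with positive probability.

To see this, continue such a word of length $k$ with data of law $q'$. The marginal $\eta_{k+t}$ differs from a point of the segment $[\eta_k,q']$ by at most

$$\frac1{k+t}\Big\|\sum_{h=1}^t(\delta_{d_{k+h}}-q')\Big\|_1.$$

By the strong law, the supremum of this over $t$ tends to zero in probability as $k\to\infty$. Since $U$ is open and convex, $\mathbb P(E_k|\mathcal F_k)\to0$ along these words. Now (9) proves (∗).

For $\alpha<1$, apply (∗) with $q=q'=\eta$ and the words of Lemma 10.

For $\alpha=1$, let $\mathcal E$ be the set of positive data laws under which $\mathbb P(J=j)>0$. Here $j$ is stable for every positive law, so each such law has a neighborhood $U$ as in Lemma 9. Any $q\in\mathcal E$ supplies the words required in (∗). Hence each of these neighborhoods is contained in $\mathcal E$ or disjoint from it. By connectedness, it suffices to show that $\mathcal E\ne\emptyset$.

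Draw $\eta$ from $\mathrm{Dirichlet}(n_0)$. Under this mixture the conditional law of $d_{k+1}$ given $\mathcal F_k$ is $\eta_k$, which equals $r$ when $\alpha=1$. By (4), $\Theta_k$ is then a bounded martingale. Letting $k\to\infty$ and using part (a),

$$\int\mathbb P_\eta(J=j)\ \mathrm{Dirichlet}(n_0)(d\eta)=\theta_0(j)>0.\tag{14}$$

So $\mathcal E\neq\emptyset$.

*Step 4: part (c).* The rate and the central limit theorem follow from (12) and Step 1. Column $j$ of $M_{k+1}$ is $\Theta_k(j)Q_j$. On $\{J=j\}$ it tends to $\pi_j$ by (6). ∎

**Proof of Corollary 3.** It suffices to show that $D_k\to0$ in probability. For $\epsilon_\eta>0$ this follows from Theorem 2(a).

For $\epsilon_\eta=0$ we have $u=\mathbf 1$. By (4), the log-odds of each pair of hypotheses form a random walk with bounded, nonconstant steps. By the central limit theorem, each lies in a given bounded interval with probability tending to zero. Hence $D_k\to0$ in probability. ∎

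**Proof of Theorem 4.** (a) We first check that, for $\gamma=1$, the plan is continuous in $\alpha$ and the positive vector $\theta$. The plan depends on $u$ only up to scale, and the normalized vectors $u$ lie in a compact set of positive vectors. Along convergent parameters, any limit point satisfies $u\propto(q/Kv)^\alpha$ with $v=\theta/K^Tu$. The proportionality constant can be scaled away if $\alpha<1$, and it equals one by total mass if $\alpha=1$. Uniqueness in (1) gives continuity.

Fix $\alpha_0\in(0,1]$, and let $j$ be stable at $\alpha_0$. For $\alpha$ near $\alpha_0$, inequality (9) gives

$$a_\alpha(j)\ge\mathbb E_\alpha(1-\delta^{-\kappa}S_k)_+-\mathbb P(E_k).$$

For fixed $k$, the right side is continuous in $\alpha$. At $\alpha=\alpha_0$, it tends to $a_{\alpha_0}(j)$ as $k\to\infty$. Thus

$$\liminf_{\alpha\to\alpha_0}a_\alpha(j)\ge a_{\alpha_0}(j).$$

This also holds for unstable $j$, since then $a_{\alpha_0}(j)=0$ by Theorem 2(b). The coordinates of $a_\alpha$ sum to one, so $a_\alpha\to a_{\alpha_0}$.

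(b) For $j\ne j_0$, we have $\Lambda_{jj_0}\to\mathrm{KL}(\eta|L_j)-\mathrm{KL}(\eta|L_{j_0})>0$ as $\alpha\to0$. For small $\alpha$ no such $j$ is stable, and Theorem 2 applies.

(c) The statement for (RS) is (14). In (PS), (3) gives $\|r-\eta\|_1=O(\beta)$ uniformly in the belief. Let $\Theta_k^{(i)}$ be the update of $\Theta_k$ by datum $i$. By (4), $\sum_ir(i)\Theta_k^{(i)}=\Theta_k$. With Lemma 7 this gives

$$\big\|\mathbb E[\Theta_{k+1}-\Theta_k|\mathcal F_k]\big\|_1=\Big\|\sum_i(\eta(i)-r(i))(\Theta_k^{(i)}-\Theta_k)\Big\|_1\le O(\beta)\,D_k.$$

Summing over $k$ yields $\|a-\theta_0\|_1\le O(\beta)\,\mathbb E\sum_kD_k$. The constants of Lemmas 8 and 9, chosen at $\alpha=1$, serve for all $\alpha$ near $1$. So the proof of Theorem 2(a) bounds $\mathbb E\sum_kD_k$ uniformly there. Finally, $\beta\le\epsilon_P/\epsilon_\eta$. ∎

**Proof of Theorem 6.** (a) Let $\ell_k=\max_{j,l}\log(\Theta_k(l)/\Theta_k(j))$. By (4), $\ell_{k+1}\le\gamma\ell_k+(1+\gamma)\log\Gamma$. Since $(1+\gamma)/(1-\gamma)=1+2\mu$,

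$$\ell_k\le\gamma^k\ell_0+(1+2\mu)\log\Gamma.$$

The claim follows from $\min_j\Theta_k(j)\ge e^{-\ell_k}/m$ and $e^{-\ell_0}\ge\min_j\theta_0(j)$.

(b) All implied constants below are independent of $\mu$. Fix a large $\mu$. Truncate at a late time, using the ball of radius $1/\mu$ about $\eta$ in place of $U$. This changes $\limsup_k\mathbb ED_k$ by an arbitrarily small amount. The proof of (a) applies to the truncated process too. We may therefore assume that, at all times considered, $\|\eta_t-\eta\|_1\le1/\mu$ and all log-odds are $O(\mu)$.

Use the stages from the proof of Theorem 2(a), now with horizon $T=\lceil\mu\rceil^2$. For large $\mu$, Lemma 8 still applies with the same $B$. Also $T\zeta\to0$, so each sojourn is good with probability at least $4/5$.

*Step 1: an unstable hypothesis is left.* Let $l$ invade $j$. By (4), (5) and $\Lambda_{jl}\ge0$, for $t<\tau$,

$$\log x_l(t+1)\ge\gamma\log x_l(t)+f_{jl}(d_{t+1})-\Gamma^2S_t-O(1/\mu).$$

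Suppose that (G1) holds and $\tau>T$. Iterate this inequality, using $\sum_{t\geq0}\gamma^t=1+\mu$ and $\mu\gamma^T\to0$. We obtain

$$0\ge\log x_l(T)\ge\sum_{t=1}^T\gamma^{T-t}f_{jl}(d_t)-O(1).$$

The sum has independent, bounded, centered terms, and its variance tends to infinity with $\mu$. By the central limit theorem, this event has probability at most $1/2+o(1)$. So, with probability at least $1/4$, the sojourn ends by time $T$ with an invader of weight at least $\rho$.

*Step 2: a stable hypothesis is approached.* Let $j$ be stable, so that $S=W$. A good sojourn then has $\tau>T$. By (7),

$$\mathbb E[S_T;\tau>T]\le(1-c)^Tm+\zeta/c\le2\zeta/c.$$

Hence $S_T\le\sqrt\zeta$ with probability at least $4/5-2\sqrt\zeta/c\ge1/4$. Call a belief *settled* if $S\le\sqrt\zeta$ for some stable $j$.

*Step 3: conclusion.* By Proposition 1 and the two steps above, from any time a settled belief is reached within $m(B+T)$ rounds with conditional probability at least $p'=(p_0/4)^m$. It is therefore reached within $T'=\lceil\mu\rceil m(B+T)$ rounds with probability at least $1-(1-p')^\mu$.

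Starting from a settled belief, we have $D_t\le\delta^{-\kappa}S_{t\wedge\tau}$. So (8) gives $\mathbb ED_t\le\delta^{-\kappa}(\sqrt\zeta+T'\zeta)$ for $t\le T'$. Apply this at the first settled time after round $k$:

$$\mathbb ED_{k+T'}\le(1-p')^\mu+\delta^{-\kappa}\big(\sqrt\zeta+T'\zeta\big).$$

Since $T'=O(\mu^3)$ and $\zeta=m(1-c)^\mu$, the right side is at most $e^{-c_3\mu}$ for some $c_3>0$ and all large $\mu$. ∎
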